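# Complexity of the Aubin property and coderivatives of efficient point and efficient solution maps in parametric vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of deciding the Aubin property of the efficient point map for Pareto problems on a fixed cube with polynomial objectives, whose degree is bounded by a sufficiently large constant. For every number $s\ge4$ of objectives, the problem is complete for $\forall\exists\forall\mathbb R$, the third level of the real polynomial hierarchy. It is complete for the second level for two objectives, and also for jointly convex objectives whose number is part of the input. For two jointly convex objectives it is complete for the first level. With the number of objectives unrestricted, we also classify the Aubin property of the efficient solution map (assuming injectivity in the convex case) and, for closed graphs, membership in the coderivatives of both maps. Thus, unless the hierarchy collapses, no multiplier formula constructible in polynomial time gives these coderivatives on the whole space. Without any complexity assumption, we show that for jointly convex $C^r$ problems with four objectives, the Aubin property cannot be characterized by uniformly testing derivatives at boundedly many points at a time.

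**MSC:** 49K40; 90C29; 49J53; 68Q17

**Keywords:** Parametric vector optimization; Efficient point map; Efficient solution map; Coderivative; Aubin property; Real polynomial hierarchy

## 1 Introduction

This paper concerns the parametric problem

$$\mathrm{Min}_K\{f(p,x)\mid x\in C(p)\},\tag{1}$$

with objective $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^s$, constraint map $C:\mathbb R^m\rightrightarrows\mathbb R^n$, and Pareto cone $K=\mathbb R^s_+$. Here $\mathrm{Min}_KA$ consists of the points $y$ with $(y-K)\cap A=\{y\}$. The feasible value map, the efficient point map, and the efficient solution map are

$$F(p)=f(p,C(p)),\qquad \mathcal F(p)=\mathrm{Min}_KF(p),\qquad S(p)=\{x\in C(p)\mid f(p,x)\in\mathcal F(p)\}.$$

A basic task of sensitivity analysis is to decide from the data whether $\mathcal F$ and $S$ have the Aubin property. For a closed graph, this amounts to computing the coderivative at $y^*=0$.

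The primal approach to sensitivity runs from Tanino [16] to the second-order formulas of Bao and Cao [2], which use uniform Henig efficiency and an error bound. Coderivatives of $\mathcal F$ were studied in [6, 7, 9, 20]. The formulas of [6, 7, 20] require $y^*$ to be uniformly positive on $K$, which excludes $y^*=0$. Xue [19] asked for formulas valid for all $y^*$. He obtained $D^*\mathcal F=D^*F$ under the condition $D_*C(\bar p,\bar x)(0)=\{0\}$ on the strict derivative, and deduced results on the Aubin property and on $D^*S$. By [12], however, this condition makes $C$ locally at most single-valued. Lipschitzian properties of linear problems are treated in [5], and pointbased characterizations are available for KKT maps of scalar problems [8]. It is therefore natural to ask whether an exact formula or criterion exists for (1) when $C$ is genuinely set-valued.

We answer this question by finding the quantifier structure that any such criterion must have. Let $C(p)$ be a fixed cube and let $f$ be a polynomial of bounded degree. Then $F$ is locally Lipschitz, and so is $\mathcal F$ if $s=1$. For a large enough degree bound, Theorem 3.1 shows that deciding the Aubin property of $\mathcal F$ is complete for the following classes.

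| | $s=2$ | $s$ part of the input |
|---|---|---|
| $f$ convex in $(p,x)$ | $\forall\mathbb R$ | $\forall\exists\mathbb R$ |
| $f$ arbitrary | $\forall\exists\mathbb R$ | $\forall\exists\forall\mathbb R$, already for $s=4$ |

The usual criteria say that every multiplier solving an explicit system vanishes, so they belong to $\forall\mathbb R$. Unless the hierarchy collapses, they can be exact only in the upper left cell. The coderivatives of $F$ and $F+K$ lie at the second level, so in the lower right cell they do not suffice either. The hard instances have continuous, compact-valued efficient point maps and properly efficient reference points. Theorem 3.2 gives an unconditional counterpart for smooth convex problems in fixed dimensions.

The closest work in complexity theory is that of Bürgisser and Cucker [4], on continuity and Lipschitz continuity of functions given by circuits, and of Jungeblut, Kleist, and Miltzow [10], on the Hausdorff distance. Schaefer and Štefankovič [15] showed that the latter problem is $\forall\exists\mathbb R$-complete, and we use their normal forms. Hardness of local questions in optimization goes back to Murty and Kabadi [13]. We know of no earlier completeness result for stability of $\mathcal F$ or $S$.

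The proofs rest on two constructions. The first is a frontier with one fast-moving point, which is harmless when the frontier rises steeply from it along some ray. The second compresses a block of existential variables into one critical value, which is why four objectives suffice. It combines the envelope theorem with generic test points as used by Koiran [11], and it is similar in spirit to witness isolation [17].

Section 2 collects definitions and quoted results. Section 3 treats the Aubin property of $\mathcal F$. The solution map and the coderivatives are the subject of Sect. 4.

## 2 Basic definitions and preliminaries

We write $I=[0,1]$ and $\Delta^d=\{\xi\in\mathbb R^d_+\mid\sum\xi_i=1\}$. Inequalities between vectors are componentwise. The Euclidean norm is $\|\cdot\|$, the maximum norm is $|\cdot|$, and $e_m$ is the last unit vector of $\mathbb R^m$.

**Definition 2.1** A vector $\zeta^*$ is a Fréchet normal to $\Omega$ at $\zeta\in\Omega$ if $\langle\zeta^*,\zeta'-\zeta\rangle\le o(\|\zeta'-\zeta\|)$ for $\zeta'\in\Omega$. The cone $N(\bar\zeta,\Omega)$ consists of the limits of Fréchet normals at points of $\Omega$ tending to $\bar\zeta$. The coderivative of a set-valued map $\Phi$ is

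$$D^*\Phi(\bar p,\bar y)(y^*)=\{p^*\mid(p^*,-y^*)\in N((\bar p,\bar y),\operatorname{gph}\Phi)\}.$$

The map has the Aubin property at $(\bar p,\bar y)\in\operatorname{gph}\Phi$ if, for some $L$, we have $\operatorname{dist}(y,\Phi(p'))\le L\|p-p'\|$ whenever $p,p'$ are near $\bar p$ and $y\in\Phi(p)$ is near $\bar y$.

The reference point will always be the origin.

**Proposition 2.1** ([14, Theorem 9.40 and Exercise 6.18]) *Let $\Omega=\operatorname{gph}\Phi$ contain the origin and be closed near it.*

(i) *$\Phi$ has the Aubin property if and only if $D^*\Phi(0,0)(0)=\{0\}$.*

(ii) *$\bar\zeta^*\in N(0,\Omega)$ if and only if for every $\eta\in(0,1)$ there are $\zeta\in\Omega$, $\zeta^*$, and $R>0$ with $|\zeta|<\eta$, $|\zeta^*-\bar\zeta^*|<\eta$, and*

$$\langle\zeta^*,\zeta'-\zeta\rangle\le R\|\zeta'-\zeta\|^2\quad\text{for all }\zeta'\in\Omega\text{ with }|\zeta'|<1.\tag{2}$$

**Definition 2.2** Formulas are first-order formulas over $\mathbb R$ built from polynomial equations and inequalities, with rational coefficients and exponents written in unary. The class $\Pi_k\mathbb R$ consists of the problems that reduce in polynomial time (many-one) to the truth of sentences with $k$ alternating quantifier blocks, the first one universal. The class of their complements is $\Sigma_k\mathbb R$.

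Thus $\Pi_1\mathbb R=\forall\mathbb R$, $\Pi_2\mathbb R=\forall\exists\mathbb R$, and $\Pi_3\mathbb R=\forall\exists\forall\mathbb R$. Each level contains the corresponding level of the ordinary polynomial hierarchy. It is not known whether the levels are distinct.

**Definition 2.3** Fix an integer $D$. An *instance* is a problem (1) with $C(p)=I^n$ and a rational polynomial map $f$ of degree at most $D$ such that $f(0,0)=0\in\mathcal F(0)$. It is *convex* if each $f_i$ is convex on $[-1,1]^m\times I^n$. It is *injective* if $f(p,\cdot)$ is injective on $I^n$ for $|p|\le1$.

These properties are promises: our upper bounds are correct when they hold, and our reductions produce only inputs that have them. All polynomials in the reductions have degree bounded by an absolute constant, and $D$ is any integer at least that large. Such polynomials have polynomially many monomials, and bounds for them and their derivatives on a box can be computed from the coefficients.

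**Proposition 2.2** ([15]) *For integer polynomials $q$ of degree at most a suitable absolute constant, deciding the sentences*

$$\forall u\in I^{n_1}:\ q(u)\ne0,\tag{3}$$

$$\forall u\in I^{n_1}\ \exists v\in I^{n_2}:\ q(u,v)=0,\tag{4}$$

$$\forall u\in I^{n_1}\ \exists v\in I^{n_2}\ \forall w\in I^{n_3}:\ q(u,v,w)\ne0\tag{5}$$

*is complete for $\Pi_1\mathbb R$, $\Pi_2\mathbb R$, and $\Pi_3\mathbb R$, respectively.*

The next fact is standard; compare [4, 11].

**Proposition 2.3** *Let $\Omega\subset\mathbb R^l$ be defined by a formula with at most three quantifier blocks. If $N$ exceeds a fixed polynomial in the length of the formula, then the numbers $\eta_j=2^{-2^{jN}}$ have the following properties.*

(i) *If $\Omega$ has empty interior, then $(\eta_1,\dots,\eta_l)\notin\Omega$.*

(ii) *If $l=1$, then $\Omega$ contains either all or none of $(0,\eta_1]$.*

*Proof* Put $H=2^N$. By quantifier elimination [3, Theorem 14.16], $\Omega$ is described by sign conditions on nonzero integer polynomials $P$ of degree less than $H$, whose coefficients have absolute sum less than $2^H$. The polynomial $P(T,T^H,\dots,T^{H^{l-1}})$ has the same coefficients as $P$. Its lowest term dominates the others for $0<T\le2^{-H}=\eta_1$, so it has no zero there. Hence membership in $\Omega$ is constant near $(\eta_1,\dots,\eta_l)$, and on $(0,\eta_1]$ if $l=1$. □

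The numbers $\eta_j$ occur in the unique solution of the system

$$a_0=\tfrac12,\qquad a_{i+1}=a_i^2\quad(0\le i<lN).\tag{6}$$

They can therefore be introduced in either a universal or an existential block. We also use semialgebraic choice, generic smoothness of semialgebraic functions, and the fiber dimension formula; see [18].

## 3 Aubin property of the efficient point map

We begin with the upper bounds.

**Proposition 3.1** *Deciding the Aubin property of $\mathcal F$ is in $\Pi_3\mathbb R$. It is in $\Pi_2\mathbb R$ for convex instances and for instances with $s=2$. It is in $\Pi_1\mathbb R$ for convex instances with $s=2$.*

*Proof* For $\Phi=\mathcal F$ and $0<\eta\le1$, let $P(\eta)$ be the statement

$$\begin{gathered}\text{for all }p,p',y,R\text{ with }|p|,|p'|,|y|<\eta,\ \ y\in\Phi(p),\ \ |p-p'|<\eta R,\\ \text{there is }y'\in\Phi(p')\text{ with }|y'-y|<R.\end{gathered}\tag{7}$$

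It becomes weaker as $\eta$ decreases, and the Aubin property means that it holds for some $\eta$. The relation $x\in S(p)$ is universal. Writing $y=f(p,x)$ and $y'=f(p',x')$ therefore puts $P(\eta)$ in the form $\forall\exists\forall$. By Proposition 2.3(ii), it suffices to decide $P(\eta_1)$, with (6) placed in the first block. It remains to shorten the prefix in the special cases.

In the convex case, let $S_+(p)$ be the set of points minimizing $\varphi=\langle\lambda,f(p,\cdot)\rangle$ on $I^n$ for some $\lambda>0$. This set has an existential description, because minimality means

$$x_i\,\partial_i\varphi(x)\le0\le(1-x_i)\,\partial_i\varphi(x)\quad\text{for all }i.\tag{8}$$

In a compact convex set, the minimizers of strictly positive functionals form a dense subset of the efficient points [1]. Since $F(p)\subset\operatorname{conv}F(p)\subset F(p)+K$, the set $f(p,S_+(p))$ is dense in $\mathcal F(p)$. The inequalities in (7) are strict, so we may use this dense subset for both occurrences of $\Phi$. This gives the form $\forall\exists$.

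Let $s=2$ and $a<b$ in $\mathbb R^2$. We claim that the box $\{y\mid a<y<b\}$ misses $\mathcal F(p')$ if and only if there is $c\in\mathbb R^2$ such that:

(a) no $y\in F(p')$ satisfies $y<c$;

(b) whenever $\{i,j\}=\{1,2\}$, either $c_i=b_i$, or some $z\in F(p')$ satisfies $z_i\le c_i$ and $z_j\le a_j$.

Suppose that (a) and (b) hold. A point $y\in F(p')$ in the box has $y_i\ge c_i$ for some $i$. Then $c_i\ne b_i$, and the point $z$ from (b) dominates $y$.

Conversely, let $c_i$ be the minimum of the compact set $\{b_i\}\cup\{z_i\mid z\in F(p'),\ z_j\le a_j\}$. Then (b) holds. If (a) fails, compactness of $F(p')$ gives an efficient point $y<c$. The definition of $c$ forces $a<y<b$. This proves the claim.

Applied to the box $|y'-y|<R$, the claim puts the negation of $P(\eta)$ in the form $\exists\forall$. If the instance is also convex, separation shows that (a) is equivalent to the existence of $0\ne\lambda\ge0$ and a minimizer $x'$ of $\langle\lambda,f(p',\cdot)\rangle$ with $\langle\lambda,f(p',x')-c\rangle\ge0$. Using (8) and taking $y\in f(p,S_+(p))$, we find that the negation of $P(\eta)$ is existential. □

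The lower bounds use a model map. Write $p=(\hat p,\varepsilon)\in\mathbb R^{m-1}\times\mathbb R$. Write $x\in I^d$ as $x=\rho\xi$, where $\rho=\sum x_i$ and $\xi\in\Delta^d$; for $x=0$, $\xi$ is arbitrary. The data are:

- an even integer $k\ge2$;
- a $C^1$ function $\omega(\hat p)\ge0$ with $\omega(0)=0$;
- a continuous function $h(\hat p,\xi)$, locally Lipschitz in $\hat p$ uniformly in $\xi$.

Define

$$\kappa=\varepsilon\,\omega(\hat p)^2,\qquad \ell(p,t)=t^3-\kappa^2(1-t),\qquad \gamma(p,x,t)=\ell(p,t)^{k+1}+\rho^k\big(t-h(\hat p,\xi)\big),$$

$$E(p)=\{(x,t)\in I^d\times I\mid t\,\gamma(p,x,t)\le0\}.\tag{9}$$

Both $\ell$ and $\gamma$ are continuous and strictly increasing in $t$. Let $\theta(p)\in[0,1)$ be the zero of $\ell(p,\cdot)$. It is the height of $E(p)$ over $x=0$, and it behaves like $|\kappa|^{2/3}$.

We call $\Phi$ a *lift* of $E$ if its graph coincides near the origin with that of

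$$p\mapsto\{(x,t,G(p,x,t),z)\mid(x,t)\in E(p),\ z\in W\}.$$

Here $G$ is Lipschitz with $G(0,0,0)=0$, and $W$ is a closed set containing $0$. Either or both of the last two components may be absent. The graph of a lift is closed near the origin.

**Proposition 3.2** *Let $\Phi$ be a lift of $E$.*

(i) *If $\max_\xi h(\hat p,\xi)\ge\omega(\hat p)$ for all $\hat p$ near $0$, then $\Phi$ has the Aubin property.*

(ii) *If there are $\hat p$ arbitrarily near $0$ with $\max_\xi h(\hat p,\xi)\le0<\omega(\hat p)$, then $-e_m\in D^*\Phi(0,0)(0)$, and the Aubin property fails.*

*Proof* (i) It suffices to treat $E$. Let $\psi(\rho,a)=(\rho^ka)^{1/(k+1)}$, with the real odd root. This function is odd and nondecreasing in $a$, and $\gamma\le0$ means $\ell\le\psi(\rho,h-t)$. On $\mathbb R^2_+$ it is concave and positively homogeneous, with $\psi(1,1)=1$. Hence

$$\psi(\rho+\delta,a+\delta)\ge\psi(\rho,a)+\delta\qquad(\rho,a,\delta\ge0).\tag{10}$$

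Near $p=0$ we have $\theta^3\le\kappa^2\le\omega^3$, so $\theta\le\max_\xi h$. Let $L$ be a Lipschitz constant in $p$ for $h$ and $\ell$ there. Take $p,p'$ near $0$ with $\delta=L\|p-p'\|\le\frac12$, and take $(x,t)\in E(p)$ with $\rho\le\frac12$. We find a point of $E(p')$ within $3\delta$ of $(x,t)$ in the maximum norm.

If $t\le3\delta$, take $(x,0)$. Otherwise put $t'=t-3\delta$ and $a=h(\hat p,\xi)-t$. Then

$$\ell(p',t')\le\psi(\rho,a)+\delta,\qquad h(\hat p',\xi')-t'\ge h(\hat p,\xi')-t+2\delta\quad\text{for all }\xi'.$$

There are three cases.

If $a\ge-\delta$, then (10) gives $\ell(p',t')\le\psi(\rho,a+\delta)+\delta\le\psi(\rho+\delta,a+2\delta)$. Thus $((\rho+\delta)\xi,t')\in E(p')$.

If $a<-\delta$ and $\rho\ge\delta$, apply (10) at $(\rho-\delta,-a-\delta)$. It gives $\psi(\rho,a)+\delta\le\psi(\rho-\delta,a+\delta)$. Thus $((\rho-\delta)\xi,t')\in E(p')$.

If $a<-\delta$ and $\rho<\delta$, then $\ell(p,t)\le0$. Hence $t\le\theta(p)\le h(\hat p,\xi')$ for some $\xi'$. Consequently,

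$$\ell(p',t')\le\delta=\psi(\delta,\delta)\le\psi\big(\delta,h(\hat p',\xi')-t'\big),$$

and $(\delta\xi',t')\in E(p')$.

(ii) Take such a $\hat p$ and $\varepsilon>0$. Then $\theta(p)>0$, so $\max_\xi h(\hat p',\xi)<\theta(p')$ for $p'$ near $p$. For these $p'$, we have $\gamma>0$ whenever $t>\theta(p')$. Therefore $t-\theta(p')$ attains a local maximum on $\operatorname{gph}\Phi$ at the point over $(p,0,\theta(p))$ with $z=0$. Its gradient there is a Fréchet normal. This normal has $p$-component $-\nabla\theta(p)$, $t$-component $1$, and no other nonzero components.

For $\kappa>0$ we have $\theta=\vartheta(\kappa)$, where $\vartheta$ is the inverse of $t\mapsto t^{3/2}(1-t)^{-1/2}$. Thus

$$\nabla\theta(p)=\vartheta'(\kappa)\big(\omega^2e_m+2\varepsilon\omega\nabla_p\omega\big),\qquad \vartheta'(\kappa)\to\infty\ \text{ as }\kappa\downarrow0.$$

As $\varepsilon\downarrow0$, the normalized normals tend to $(-e_m,0)$. Letting $\hat p\to0$ gives $-e_m\in D^*\Phi(0,0)(0)$. Proposition 2.1(i) gives the last assertion. □

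We next realize the model as an efficient point map.

**Proposition 3.3** *Let $g(p,x,t,z)$ be $C^1$, where $z$ ranges over a unit cube or is absent. Suppose that $G=\min_zg$ satisfies $\partial_tG=\gamma$ and $G(0,0,0)=0$. Let $M\ge0$, and let $\Lambda>2M+|\partial g/\partial x_i|$ for all $i$, all $|p|\le1$, and all feasible $(x,t,z)$. Put*

$$f(p,x,t,z)=\big(x,\ t,\ g+M\|(p,x)\|^2-\Lambda\rho\big)\in\mathbb R^{d+2}.\tag{11}$$

(i) *The map $\mathcal F$ is a lift of $E$. It is compact-valued and Hausdorff continuous for $|p|\le1$.*

(ii) *Suppose that $z$ is absent and $g$, $\omega$, $\rho^kh$ are $C^2$. Then $S=E$ for $|p|\le1$, and $f(p,\cdot)$ is injective. Moreover, $f$ is convex on $[-1,1]^m\times I^{d+1}$ once $M$ exceeds a bound depending only on $k,m,d$ and the $C^2$ norms of these three functions.*

*For polynomial data of bounded degree, suitable $M$ and $\Lambda$ are computable in polynomial time.*

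*Proof* (i) The function $\tilde G=G+M\|(p,x)\|^2-\Lambda\rho$ is Lipschitz, strictly decreasing in each $x_i$, and strictly convex in $t$. Its minimizer $t^*(p,x)$ over $t\in I$ is unique, hence continuous, and $E(p)=\{(x,t)\mid0\le t\le t^*(p,x)\}$.

A point with $t>t^*$, or with $g>G$, is dominated. If $t\le t^*(p,x)$ and $(x',t')\le(x,t)$ is a different point, then

$$\tilde G(p,x',t')\ge\tilde G(p,x,t')\ge\tilde G(p,x,t),$$

with at least one strict inequality. Hence $\mathcal F(p)=\{(x,t,\tilde G(p,x,t))\mid(x,t)\in E(p)\}$, which proves (i).

(ii) Only convexity needs proof. Put $\zeta=(p,x)$. We have

$$\partial_t^2g=(k+1)\ell^k(3t^2+\kappa^2)+\rho^k,\qquad\|\nabla_\zeta\partial_tg\|\le c\,(\ell^k|\kappa|+\rho^{k-1})$$

for a constant $c$. The second estimate uses that $\rho^k(t-h)$ is homogeneous of degree $k$ in $x$. Since $\ell$ and $\rho$ are bounded and $2k-2\ge k$, for large $M$ we get

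$$\|\nabla_\zeta\partial_tg\|^2\le M\,\partial_t^2g,\qquad\|\nabla^2_\zeta g\|\le M.\tag{12}$$

By (12), the Hessian form of $g$ at $(\dot\zeta,\dot t)$ is at least

$$\partial_t^2g\,\dot t^2-2\sqrt{M\partial_t^2g}\,|\dot t|\,\|\dot\zeta\|-M\|\dot\zeta\|^2\ge-2M\|\dot\zeta\|^2.$$

So $g+M\|\zeta\|^2$ is convex. For polynomials, all these constants are obtained from coefficient bounds. □

Sentences will enter the model through the following objects.

**Definition 3.1** A *test pair* consists of two sums of squares of rational polynomials of bounded degree, $A(u,\xi,z)$ and $B(u,\xi,z')$. Here $u\in\Delta^{n_1}$ and $\xi\in\Delta^d$, while $z,z'$ range over unit cubes or are absent. Put $\alpha=\min_zA$ and $\beta=\min_{z'}B$.

The pair is *positive* if there is $\mu>0$ such that for every $u$, some $\xi$ satisfies $\alpha(u,\xi)=0$ and $\beta(u,\xi)\ge\mu$. It is *negative* if for some $u$, every $\xi$ with $\alpha(u,\xi)=0$ satisfies $\beta(u,\xi)=0$.

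Given a test pair, fix an even $k\ge2$ that is at least the degrees of $A$ and $B$. Let $\hat p=(\pi,\sigma)\in\mathbb R^{n_1}\times\mathbb R$, and substitute

$$\tau=\|\pi\|^2,\qquad u_i=\pi_i^2/\tau,\qquad\xi=x/\rho.\tag{13}$$

Then $\hat A=\tau^k\rho^kA$ and $\hat B=\tau^k\rho^kB$ are polynomials, homogeneous of degree $2k$ in $\pi$ and $k$ in $x$. Set

$$\omega=\sigma^2\tau^{k+1},\qquad h=\tau^k\big(\sigma^2(\beta-\tau)-\alpha\big),\tag{14}$$

with $h=0$ when $\pi=0$. Thus $\rho^kh=\sigma^2\min_{z'}\hat B-\omega\rho^k-\min_z\hat A$, so $h$ is locally Lipschitz.

**Proposition 3.4** *For the data (14), a positive pair satisfies the hypothesis of Proposition 3.2(i), and a negative pair satisfies that of Proposition 3.2(ii).*

*Proof* For a positive pair and $\tau\le\mu/2$, we have $\max_\xi h\ge\tau^k\sigma^2(\mu-\tau)\ge\omega$.

For a negative pair, take the corresponding $u$ and any $\tau>0$. On the compact set $\{\xi\mid\beta(u,\xi)\ge\tau\}$, the function $\alpha(u,\cdot)$ is positive. Off this set, $h\le0$. Hence $h\le0<\omega$ for all $\xi$ once $\sigma>0$ is small enough. □

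The second part of the next proposition is the compression step: a single real number links $A$ and $B$.

**Proposition 3.5** *From a sentence (4) or (5) one can construct in polynomial time a test pair with $d=2$ that is positive if the sentence is true and negative if it is false. For (4), one can take $B=1$ and $A$ independent of $\xi$.*

*Proof* For (4), let $u\in\Delta^{2n_1}$, $z=(u',v)\in I^{n_1+n_2}$, and

$$A=q(u',v)^2+\sum_{i=1}^{n_1}\big(u_i-(u_i+u_{n_1+i})u_i'\big)^2.$$

For each $u$, some $u'$ makes the sum vanish. Each $u'\in I^{n_1}$ is the only such point for $u=(u',\mathbf 1-u')/n_1$. Thus (4) holds if and only if $\alpha\equiv0$.

For (5), we proceed in four steps.

*Step 1: normalization.* Let $L$ bound the partial derivatives of $q^2$ on $[0,n_1]^{n_1}\times I^{n_2+n_3}$. For $u\in\Delta^{n_1+1}$ put $\tilde u=n_1(u_1,\dots,u_{n_1})$. Replace the condition $q\ne0$ by

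$$q(\tilde u,v,w)^2+L\sum_i\nu_i(\tilde u_i-1)>0,$$

where $\nu\in I^{n_1}$ joins the existential block. The maximum of the left side over $\nu$ is attained at a $\nu$ independent of $w$. It is at least $q(\min(\tilde u,\mathbf 1),v,w)^2$, with equality if $\tilde u\in I^{n_1}$. So the truth value is unchanged.

After renaming and scaling, we have $u\in\Delta^{n_1}$ and $|q|\le1$, and the sentence is true if and only if

$$V:=\min_u\max_v\varphi(u,v)>0,\qquad\text{where }\varphi(u,v)=\min_wq(u,v,w).$$

*Step 2: critical values.* For $c\in\mathbb R^{n_2}$, let $Z(u,c)$ be the set of $(y,v)\in\mathbb R\times I^{n_2}$ for which there are $w^0,\dots,w^{n_2}\in I^{n_3}$ and $\lambda_0,\dots,\lambda_{n_2}\in I$ such that, for all $i,j,l$,

$$\begin{gathered}q(u,v,w^j)+\langle c,v\rangle=y,\qquad w^j_l(1-w^j_l)\,\partial_{w_l}q(u,v,w^j)=0,\\ \sum_j\lambda_j=1,\qquad v_i(1-v_i)\Big(c_i+\sum_j\lambda_j\partial_{v_i}q(u,v,w^j)\Big)=0.\end{gathered}\tag{15}$$

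Let $Y(u,c)$ be the maximum of $\varphi(u,\cdot)+\langle c,\cdot\rangle$ on $I^{n_2}$, and let $v$ attain it. Then $(Y(u,c),v)\in Z(u,c)$. To see this, restrict the vectors $c+\nabla_vq(u,v,w)$, for minimizers $w$, to the coordinates with $0<v_i<1$. Their convex hull contains $0$, since otherwise separation and Danskin's formula would give a direction of ascent. Carathéodory's theorem now gives (15).

Call $c$ *bad for* $u$ if $Z(u,c)$ contains points $(y,v)$ and $(y,v')$ with $v\ne v'$. We claim that the bad vectors form a set with empty interior. Otherwise, by semialgebraic choice and generic smoothness, both solutions of (15) can be chosen as $C^1$ functions of $c$ on an open set. A function with values in $I$ has zero gradient wherever it equals $0$ or $1$. Hence (15) gives

$$\partial_{w_l}q(u,v,w^j)\,\nabla_cw^j_l=0,\qquad\Big(c_i+\sum_j\lambda_j\partial_{v_i}q(u,v,w^j)\Big)\nabla_cv_i=0.$$

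Differentiate the first equation of (15) and average with the weights $\lambda_j$. The result is $\nabla_cy=v$. In the same way $\nabla_cy=v'$, a contradiction.

*Step 3: a list of vectors that works for every $u$.* Let $\Omega$ consist of the tuples $(c^1,\dots,c^{n_1})$ whose members are all bad for one common $u\in\Delta^{n_1}$. It has an existential description of polynomial length, and

$$\dim\Omega\le(n_1-1)+n_1(n_2-1)<n_1n_2.$$

By Proposition 2.3(i), the tuple with coordinates $\eta_1,\dots,\eta_{n_1n_2}$ lies outside $\Omega$. Fix this tuple, with $N$ of polynomial size and so large that $n_2\eta_1\le1$ and

$$V>0\ \Longrightarrow\ V>n_2\eta_1.$$

The implication is Proposition 2.3(ii) for $\{\eta\mid V>n_2\eta\}$. For every $u$, at least one $c^i$ is not bad. Moreover, $0\le\langle c^i,v\rangle\le n_2\eta_1$, so every $(y,v)\in Z(u,c^i)$ has $-1\le y\le2$.

*Step 4: the pair.* For $\xi\in\Delta^2$, consider the relation

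$$(4n_1\xi_1-4i+3,\ v)\in Z(u,c^i)\quad\text{for some }i\in\{1,\dots,n_1\}.\tag{16}$$

It forces $4n_1\xi_1\in[4i-4,4i-1]$, so $\xi$ determines $i$.

We express (16) by equations of bounded degree in variables from $I$. Use (6) for the vectors $c^i$, and selectors satisfying $\delta_i(1-\delta_i)=0$ and $\sum\delta_i=1$. Then impose (15) with $c=\sum\delta_ic^i$ and $y=4n_1\xi_1-4\sum i\delta_i+3$. Let $A(u,\xi,z)$ be the sum of squares of these equations, where $z$ comprises $v$ and all auxiliary variables. With $z'=(z,w,\varsigma)$ and $\varsigma\in I$, put

$$B=A+\big(q(u,v,w)+\varsigma\big)^2.$$

Then $\alpha(u,\xi)=0$ means that some $v$ satisfies (16). Likewise, $\beta(u,\xi)=0$ means that some $v$ satisfies both (16) and $\varphi(u,v)\le0$. If $V\le0$, the pair is therefore negative.

Suppose that $V>0$. Define $\xi^i(u)\in\Delta^2$ by $4n_1\xi^i_1(u)=Y(u,c^i)+4i-3$. It is continuous in $u$, and $\alpha(u,\xi^i(u))=0$. If $c^i$ is not bad for $u$, the only $v$ satisfying (16) with $\xi=\xi^i(u)$ is the maximizer from Step 2. It has $\varphi(u,v)\ge V-n_2\eta_1>0$, so $\beta(u,\xi^i(u))>0$. Thus the continuous function $\max_i\beta(u,\xi^i(u))$ has a positive minimum on $\Delta^{n_1}$, and the pair is positive. □

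**Remark 3.1** A variable in $I^l$ can be moved to a simplex. In a sum of squares, replace it by $l(\zeta_1,\dots,\zeta_l)$ with $\zeta\in\Delta^{2l}$, and add $\sum_{i\le l}(l\zeta_i+l\zeta_{l+i}-1)^2$. The old and new zeros correspond bijectively. Apply this to $(\xi_1,z)$ in $A$, and substitute for $\xi_1$ in $B$. The pairs of Proposition 3.5 then become pairs without $z$, with larger $d$, and they remain positive or negative as before.

We can now prove the classification.

**Theorem 3.1** *For the instances of Definition 2.3, deciding whether $\mathcal F$ has the Aubin property at the origin is:*

(i) *$\Pi_3\mathbb R$-complete, both for unrestricted $s$ and for each fixed $s\ge4$;*

(ii) *$\Pi_2\mathbb R$-complete for convex instances with unrestricted $s$;*

(iii) *$\Pi_2\mathbb R$-complete for $s=2$;*

(iv) *$\Pi_1\mathbb R$-complete for convex instances with $s=2$.*

*Hardness persists if $\mathcal F$ is required to be compact-valued and Hausdorff continuous for $|p|\le1$, and the origin is required to minimize a strictly positive weighted sum of the objectives at $p=0$.*

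*Proof* Membership is Proposition 3.1.

(i), (ii) Given a test pair, use (14) and put

$$g=\int_0^t\ell(p,t')^{k+1}\,dt'+\tfrac12\rho^kt^2+t\big(\hat A+\omega\rho^k\big)+(1-t)\sigma^2\hat B.$$

This is a polynomial of bounded degree. Since $t$ and $1-t$ are nonnegative, minimization over $(z,z')$ acts separately on $\hat A$ and $\hat B$. The minimum $G$ satisfies $\partial_tG=\gamma$. By Propositions 3.2–3.4, the efficient point map of (11) has the Aubin property for a positive pair and lacks it for a negative pair.

At $p=0$ we have $g\ge0$, so the origin minimizes the sum of the objectives with weights $(\Lambda,\dots,\Lambda,1,1)$.

For (i), take the pair that Proposition 3.5 assigns to (5). It has $d=2$, so $s=4$. Zero objectives can be appended to reach any larger $s$. For (ii), take the pair assigned to (4) and remove $z$ by Remark 3.1. There is no $z'$, so Proposition 3.3(ii) makes the instance convex and injective.

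(iii) Take $A(u,z)$ from Proposition 3.5 for (4). Let $p=(\pi,\varepsilon)$, use (13), and put

$$f(p,t,z)=\big(t,\ t^4+(1-t)\varepsilon^2\tau^kA(u,z)\big).$$

With $a=\varepsilon^2\tau^k\alpha(u)$, we get

$$\mathcal F(p)=\big\{(t,\ t^4+(1-t)a)\mid0\le t\le\min\{1,(a/4)^{1/3}\}\big\}.$$

If (4) is true, $\mathcal F$ is constant. Otherwise there are arbitrarily small $\pi\ne0$ with $\alpha(u)>0$. For these, the first coordinate on $\mathcal F(\pi,\varepsilon)$ reaches a value of order $|\varepsilon|^{2/3}$, while it vanishes on $\mathcal F(\pi,0)$. So the Aubin property fails.

(iv) Apply Remark 3.1 to $q^2$ in (3). This gives a polynomial $A(u)\ge0$ on a simplex that has no zero if and only if (3) holds. Let $p=(\pi,\varepsilon)$ and $k\ge\max\{1,\deg A\}$. Put $a=\tau^kA(u)$, $b=\varepsilon\tau^k$, and

$$g=\tfrac14t^4+\tfrac12b^2(1-t)^2+\tfrac12a^2(1+t)^2,\qquad f(p,t)=(t,\ g+M\|p\|^2).$$

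Here $\partial_t^2g=3t^2+a^2+b^2$, and $\|\nabla_p\partial_tg\|$ is bounded by a multiple of $|a|+|b|$. So (12) holds with $\zeta=p$ and a computable $M$, and the instance is convex. Its efficient solutions form the interval from $0$ to the minimizer of $g(p,\cdot)$ on $I$.

If $A>0$ on the simplex, then $\partial_tg(p,0)=a^2-b^2\ge0$ for $|\varepsilon|\le\min A$. Hence $\mathcal F(p)=\{f(p,0)\}$ near $p=0$. If $A$ has a zero, then $a=0$ along a ray of vectors $\pi$. There the minimizer is of order $|\varepsilon|^{2/3}$, and the Aubin property fails as in (iii).

In (iii) and (iv), continuity follows from the descriptions of $\mathcal F$, and both objectives are nonnegative at $p=0$. □

**Remark 3.2** The instances in (ii) satisfy every hypothesis of [19, Corollary 3.2] except the condition on $D_*C$. The objective is smooth, the reference value has a unique preimage, and $C$ is constant and compact. Dropping that one condition turns an automatic property into a $\Pi_2\mathbb R$-complete one.

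The same model yields an obstruction that does not depend on complexity theory. An *$r$-jet* of $f$ is a point of its domain together with the derivatives of $f$ of orders $0,\dots,r$ there.

**Definition 3.2** A *jet criterion of order $r$* is a sequence $(\Gamma_j)$, where $\Gamma_j$ is an arbitrary set of $N_j$-tuples of $r$-jets and $N_j\in\mathbb N$. A map $f$ *satisfies* the criterion if, for some $j$, every $N_j$-tuple of its $r$-jets belongs to $\Gamma_j$.

This includes every condition on the $r$-jet at the reference point. It also includes conditions stating that, for some constant and some neighborhood, an estimate holds for all points and multipliers solving a given finite system in these derivatives. The index $j$ encodes the constant and the neighborhood. No computability or definability is required.

**Theorem 3.2** *Consider convex $C^r$ maps $f:[-1,1]^m\times I^n\to\mathbb R^s$ with $C(p)=I^n$ and $f(0,0)=0\in\mathcal F(0)$.*

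(i) *For $s=2$ and $r\ge1$, a jet criterion of order $1$ characterizes the Aubin property of $\mathcal F$.*

(ii) *For $(m,n,s)=(2,3,4)$ and any finite $r\ge2$, no jet criterion of order $r$ does so.*

*Proof* (i) The last part of the proof of Proposition 3.1 uses only convexity and differentiability. It shows that $P(1/j)$ fails exactly when the $1$-jets at some four points satisfy a fixed condition. One point gives $y$, one gives (a), and two give (b). Let $\Gamma_j$ be the complement of this condition.

(ii) Use the model with $p=(\sigma,\varepsilon)$, $d=2$, and an even $k>r$. For each $i\ge1$, choose a nonzero smooth $\omega_i\ge0$ with compact support in $J_i=(1/(i+1),1/i)$. Choose also smooth functions $\chi_{i,1},\dots,\chi_{i,i}:I\to I$ with maximum $1$ and disjoint compact supports in $(0,1)$. Put $\chi_{i,0}=0$.

The functions $\rho^k\chi_{i,l}(x_1/\rho)$ are $C^r$, with zero $r$-jet at $x=0$. Scale $\omega_i$ so that it and its products with these functions have $C^r$ norm at most $2^{-i}$. For a sequence $\nu$ with $\nu_i\in\{0,\dots,i\}$, put

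$$\omega=\sum_i\omega_i(\sigma),\qquad h_\nu=\sum_i\omega_i(\sigma)\chi_{i,\nu_i}(\xi_1),\qquad g_\nu=\int_0^t\gamma\,dt'.$$

Proposition 3.3 gives convex $C^r$ maps $f_\nu$, with $M$ and $\Lambda$ independent of $\nu$. By Proposition 3.2, the Aubin property holds if every $\nu_i$ is nonzero, and it fails if infinitely many $\nu_i$ vanish.

The jet of $f_\nu$ at a given point depends on $\nu$ only through the entry $\nu_i$ for which $\sigma\in J_i$, if there is one. For all but at most one value of this entry, the jet is the same as for $\nu_i=0$.

Suppose that $(\Gamma_j)$ characterizes the Aubin property. The compact space $\prod_i\{1,\dots,i\}$ is then covered by the sets $Y_j$ of those $\nu$ for which $f_\nu$ passes $\Gamma_j$. Each $Y_j$ is closed, since each tuple of jets depends on finitely many entries. By Baire's theorem, some $Y_j$ contains all sequences with a prescribed initial segment of length $i_0\ge N_j$.

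Let $\nu^*$ be this segment followed by zeros, and take any $N_j$ points. For each $i>i_0$, some $\nu_i\in\{1,\dots,i\}$ avoids the at most $N_j$ exceptional values. The resulting $\nu$ lies in $Y_j$, and $f_\nu$ has the same jets as $f_{\nu^*}$ at the chosen points. Thus $f_{\nu^*}$ passes $\Gamma_j$, although the Aubin property fails for it. This is a contradiction. □

## 4 The solution map and the coderivatives

We first carry the classification over to $S$.

**Theorem 4.1** *With $s$ unrestricted, deciding whether $S$ has the Aubin property at the origin is $\Pi_3\mathbb R$-complete. For convex injective instances it is $\Pi_2\mathbb R$-complete. Both lower bounds hold for instances whose solution map has a closed graph near the origin.*

*Proof* Statement (7) with $\Phi=S$ has the form $\forall\exists\forall$. For an injective instance, $f(p,\cdot)$ is a homeomorphism of $I^n$ onto its image. If the instance is also convex, $S_+(p)$ is therefore dense in $S(p)$. The upper bounds now follow as in Proposition 3.1.

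The instances in Theorem 3.1(ii) have $S=E$, which gives the second lower bound.

For the first, take the pair assigned to (5), remove $z$ by Remark 3.1, and use (14). The polynomial

$$T(p,x,t,z')=t\big(\sigma^2\hat B-\omega\rho^k-\hat A-\ell^{k+1}-\rho^kt\big)$$

satisfies $\min_{z'}T=-t\gamma$. With a further decision variable $\varsigma\in I$, put

$$f=\big(x,\ t,\ -x,\ -t,\ \varsigma T+\varsigma(1-\varsigma)\big).$$

Two values of $f(p,\cdot)$ are comparable only when they have the same $(x,t)$. So a point is efficient exactly when $(z',\varsigma)$ minimizes the last objective for its $(p,x,t)$.

That objective is strictly concave in $\varsigma$. Its minimizers therefore have $\varsigma\in\{0,1\}$, and its minimum is $\min\{0,-t\gamma\}$. Hence

$$S(p)\cap\{\varsigma<1\}=E(p)\times W\times\{0\},$$

where $W$ is the cube of $z'$. Thus $S$ is a lift of $E$, and Propositions 3.2 and 3.4 apply. □

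We turn to the coderivatives on the whole space.

**Theorem 4.2** *Let $\Phi$ be $\mathcal F$ or $S$, and consider instances for which $\operatorname{gph}\Phi$ is closed near the origin. Deciding whether*

$$p^*\in D^*\Phi(0,0)(y^*)$$

*for given rational $p^*,y^*$ is $\Sigma_3\mathbb R$-complete. For convex instances, assumed injective if $\Phi=S$, it is $\Sigma_2\mathbb R$-complete. Hardness holds for $(p^*,y^*)=(-e_m,0)$. For $\Phi=\mathcal F$, the first assertion holds already with $s=4$.*

*Proof* In the proofs of Theorems 3.1(i), (ii) and 4.1, the relevant map $\Phi$ is a lift of $E$. By Propositions 2.1(i) and 3.2, $-e_m\in D^*\Phi(0,0)(0)$ holds exactly when the original sentence is false. This gives hardness.

For membership, use Proposition 2.1(ii) with $\Omega=\operatorname{gph}\Phi$. The relation $\zeta\in\Omega$ has the form $\exists\forall$, so (2) has the form $\forall\exists$. For fixed $\eta$, the whole condition has the form $\exists\forall\exists$. It is monotone in $\eta$, so Proposition 2.3(ii) lets us take $\eta=\eta_1$.

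In the convex case, it suffices to require (2) on the dense subset of $\Omega$ given by $S_+$. This subset has an existential description. Then (2) is universal, and the whole condition has the form $\exists\forall$. □

The two kinds of formula sought in [19] are those written in terms of the data and those reducing $\mathcal F$ to a simpler map. The last theorem limits both.

**Corollary 4.1** *Consider instances for which $\operatorname{gph}\mathcal F$ is closed near the origin.*

(i) *Suppose that a polynomial-time algorithm assigns to each convex instance an existential formula $\Psi$ with*

$$D^*\mathcal F(0,0)(0)=\operatorname*{Lim\,sup}_{\eta\downarrow0}\{p^*\mid\Psi(\eta,p^*)\}.$$

*Then $\Sigma_2\mathbb R=\Sigma_1\mathbb R$, and in particular $\exists\mathbb R=\forall\mathbb R$. The same holds for $D^*S$ on convex injective instances.*

(ii) *Suppose that a polynomial-time algorithm assigns to each instance with $s=4$ an existential formula defining the closed graph of a map $\Phi$, with $0\in\Phi(0)$ and*

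$$D^*\Phi(0,0)(0)=D^*\mathcal F(0,0)(0).$$

*Then $\Sigma_3\mathbb R=\Sigma_2\mathbb R$.*

*Proof* (i) The vector $-e_m$ lies in the outer limit if and only if, for every $\eta'>0$, there are $\eta\in(0,\eta')$ and $p^*$ with $|p^*+e_m|<\eta'$ and $\Psi(\eta,p^*)$. By Proposition 2.3(ii), this is equivalent to an existential sentence of polynomial length. Theorem 4.2 gives $\Sigma_2\mathbb R\subset\Sigma_1\mathbb R$. Finally, $\Pi_1\mathbb R\subset\Sigma_2\mathbb R$.

(ii) For a closed graph with an existential description, Propositions 2.1(ii) and 2.3(ii) put coderivative membership in $\Sigma_2\mathbb R$. Theorem 4.2 gives the conclusion. □

Part (i) covers unions over polynomially many multipliers and auxiliary points, subject to polynomial conditions on derivatives of any order, and also outer limits of such unions. Part (ii) covers $F$, $F+K$, and any other closed-graph map with an existential description constructible in polynomial time.

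**Remark 4.1** Some cases remain unclassified. For exactly three objectives, our results give $\Pi_2\mathbb R$-hardness and membership in $\Pi_3\mathbb R$ for the Aubin property of $\mathcal F$. For convex instances with a fixed $s\ge3$, they give $\Pi_1\mathbb R$-hardness and membership in $\Pi_2\mathbb R$. We have not determined the least admissible degree $D$. The lower bounds allow $f$ to depend polynomially on $p$, so they do not exclude simpler criteria for special parametrizations, such as tilt perturbations.
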